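# A Sharp Threshold in the Window Length for Community Detection with DeepWalk on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepWalk and node2vec embed a network by contrasting pairs of vertices that occur within $W$ steps of a random walk with independently drawn pairs. Community detection guarantees for minimizers of this loss cover short windows and average degree $\Delta\gg\log n$. We study the minimizers in a sparse planted partition model, in any fixed sufficient dimension, when $W\to\infty$ at any rate. There is a sharp transition at $\log\min\{W,n\}=r_*\Delta$. Here $r_*$ is the least integer $r\ge2$ for which $\cos(\pi/2r)$ exceeds the second eigenvalue of the block transition matrix. Below the transition, apart from finitely many boundary cases, degree-weighted $k$-means recovers almost all labels. Above it, every coordinate of the embedding localizes, and the same procedure puts almost all vertices in one cluster. In particular, at any large constant degree, lengthening the window turns accurate recovery into complete failure, however far the model lies above the Kesten–Stigum threshold.

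## 1 Introduction

A common way to find communities in a large network is to learn a vector for each vertex and cluster the vectors. DeepWalk (Perozzi et al., 2014) and node2vec (Grover and Leskovec, 2016) learn these vectors by minimizing a logistic loss. The loss rewards large inner products between vertices that appear in a common window of a random walk.

Most theory replaces this loss by the least-squares factorization of a matrix. Davison, Morgan and Ward (2023) instead analyze its actual minimizers. They prove weak consistency for block models of average degree $\Delta\gg\log n$, when the positive pairs are consecutive vertices of the walk. They leave the sparse regime open, noting that it calls for an understanding of the walk on the giant component.

There are reasons to expect longer windows to help on sparse networks. For the factorization, Barot et al. (2021) reach sparser graphs by lengthening the window. Kojaku et al. (2024) linearize at large $W$, identify the embedding with a Laplacian eigenmap, and derive the Kesten–Stigum detectability limit at large degree. Yet in their sparse experiments node2vec clearly outperforms the eigenmap, and they leave the reason open.

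We show that the window acts as a resolution parameter. The loss ignores slow modes of the walk that occupy much less than a $1/W$ fraction of the network. This protects the embedding from the rare subgraphs that defeat spectral methods. A long enough window removes the protection, and we find where this happens.

### 1.1 Summary of main results

**Theorem 1 (Informal).** *Consider a planted partition model with average degree $\Delta$, whose block transition matrix has second eigenvalue $\theta$. Put*
$$r_*=\min\{r\ge2:\cos(\pi/2r)>\theta\}.$$
*Minimize the DeepWalk loss on the giant component in a fixed dimension, with a window $W\to\infty$ such that $\log\min\{W,n\}/\Delta\to\gamma$.*

- *If $\gamma<r_*$, then apart from finitely many values of $\gamma$, clustering the embeddings recovers all but $o(n)$ labels.*
- *If $\gamma>r_*$, the embeddings localize, and all but $o(n)$ of the embedded vertices fall in one cluster.*

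The threshold is a staircase in the strength of the communities. It equals $2$ for $\theta<0.707\ldots$, then $3$ up to $0.866\ldots$, then $4$ up to $0.923\ldots$, and so on.

To see why, note that a mode of the walk with eigenvalue $x$ can lower the loss by about $(x/(1-x))^2/(4W^2)$. The communities supply the eigenvalue $\theta$. A path of $r$ vertices hanging from the graph supplies $\cos(\pi/2r)$, and such paths occupy a fraction $\varepsilon\approx e^{-r\Delta}$ of the network. A training pair gains at most $\log2$, so these paths can lower the loss by at most $O(\varepsilon/W)$. They therefore compete with the communities only if they exist and $\varepsilon\gtrsim1/W$. When they win, there are enough of them to fill every coordinate.

Our contributions are the following.

1. We find the limiting singular values of the learned Gram matrix. The main step is a sharp inequality showing that the nonlinear part of the loss cannot extract more from these subgraphs than its quadratic approximation does.
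2. We prove localization above the threshold, including at bounded degree.
3. We deduce matching success and failure results for clustering.

Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

### 1.2 Related works

The factorization view of DeepWalk is developed by Qiu et al. (2018), with recovery guarantees by Zhang and Tang (2024) and Barot et al. (2021). Chanpuriya and Musco (2020) relate its infinite-window limit to the pseudoinverse of the Laplacian. Karkada et al. (2025) solve a Taylor approximation of the negative sampling loss.

Beyond Davison et al. (2023), Harker and Bhaskara (2024) analyze early gradient descent on the softmax loss at polynomial degree. Chen et al. (2026) bound classification error by link prediction risk in dense block models. None of these works determines how the minimizers depend on the window in sparse graphs.

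The obstruction we use is known for spectral methods. Zhang and Rohe (2018) explain the failure of unregularized spectral clustering through dangling trees. Long paths govern mixing on the giant component (Fountoulakis and Reed, 2008; Benjamini et al., 2014), and Hoffman et al. (2021) study its spectral gap down to degree $\frac12\log n$. What is new here is the determination of which such subgraphs the logistic loss can see.

Our proofs use the change of density of Lewis (1978), in the spirit of Forster (2002), and the weak Poincaré method of Röckner and Wang (2001). We also use a concentration theorem of Le, Levina and Vershynin (2017).

## 2 Framework

### 2.1 The network model

The $n$ vertices form $\kappa\ge2$ communities of equal size. Edges are independent, with probability $\rho_n\tilde p$ within communities and $\rho_n\tilde q$ between them, where $\tilde p,\tilde q>0$ are fixed. Set
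$$\Delta=n\rho_n\frac{\tilde p+(\kappa-1)\tilde q}{\kappa},\qquad \theta=\frac{\tilde p-\tilde q}{\tilde p+(\kappa-1)\tilde q},\qquad \lambda=\frac{\theta}{1-\theta},$$
and, for integers $r\ge1$,
$$\mu_r=\cos\frac{\pi}{2r},\qquad\lambda_r=\frac{\mu_r}{1-\mu_r}.$$
We assume $\theta\ne\mu_r$ for all $r$. In particular $\theta\ne0$, but it may be negative. We also assume $\Delta_0\le\Delta\le\log^2n$, where $\Delta_0$ is a sufficiently large constant depending on $\kappa,\tilde p,\tilde q$.

Let $H$ be the largest component, $P$ the transition operator of the simple random walk on $H$, and $\pi_i=\deg(i)/\operatorname{vol}(H)$. Norms and inner products of functions on $H$ are taken with respect to $\pi$. We write $\Pi$ for the projection onto constants, and $\Pi_c$ for the projection onto mean-zero functions that are constant on communities.

### 2.2 Obtaining embeddings from DeepWalk

A positive pair is $(X_0,X_t)$, where $X$ is the stationary walk and $t$ is uniform on $\{1,\dots,W\}$. The two positions may hold the same vertex. Each positive pair comes with one negative sample drawn from $\pi$. This is node2vec with $p=q=1$ and unigram exponent $1$.

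With $K=W^{-1}\sum_{t=1}^WP^t$, $\sigma(x)=(1+e^{-x})^{-1}$ and $M_{ij}=\langle u_i,v_j\rangle$, the loss is
$$\mathcal L(M)=-\sum_{i,j\in H}\big\{\pi_iK(i,j)\log\sigma(M_{ij})+\pi_i\pi_j\log\sigma(-M_{ij})\big\}.$$
As in Davison et al. (2023), we minimize over a bounded set. Fix any $d\ge\kappa-1$ and any $A>0$, and let $M^*$ be any minimizer over
$$\mathcal M=\{M:\operatorname{rank}M\le d,\ \max_{i,j}|M_{ij}|\le A\}.$$
We identify a matrix $M$ with the operator $(Mh)(i)=\sum_jM_{ij}\pi_jh(j)$. Its Hilbert–Schmidt norm is $\|M\|_2=(\sum_{i,j}\pi_i\pi_jM_{ij}^2)^{1/2}$. Write the singular value decomposition in $L^2(\pi)$ as
$$M^*_{ij}=\sum_{k=1}^ds_kf_k(i)g_k(j),\qquad s_1\ge\dots\ge s_d\ge0.$$
The balanced embedding of vertex $i$ is $u_i=(\sqrt{s_k}f_k(i))_{k\le d}$.

### 2.3 Using embeddings for community detection

By $k$-means we mean any partition of $H$ into at most $\kappa$ clusters that minimizes $\sum_i\pi_i|u_i-z_{\hat c(i)}|^2$ over labels $\hat c$ and centers $z$. Vertices are thus weighted as they are in the loss. Errors are counted up to relabeling, and vertices outside $H$ count as errors.

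## 3 Results

In Theorems 2–4, $n\to\infty$ and $W\to\infty$, with
$$w=\min\{W,n\},\qquad \frac{\log w}{\Delta}\to\gamma\in[0,\infty].$$
Limits are in probability, and "w.h.p." means with probability tending to one.

### 3.1 Asymptotic behavior of the embeddings

The first result shows that the minimizer selects the strongest modes among those visible at resolution $1/w$.

**Theorem 2.** *Suppose $\gamma<\infty$ and $\gamma\notin\{2,3,\dots\}$, and let $r=\max\{1,\lfloor\gamma\rfloor\}$. Form a list of $\kappa-1$ copies of $|\lambda|$ and $d$ copies of $\lambda_r$, and let $t_1\ge\dots\ge t_d$ be its $d$ largest members. Then*
$$Ws_k\to t_k\quad(k\le d),\qquad 4W^2\big(2\log2-\mathcal L(M^*)\big)\to\sum_kt_k^2.$$
*If $|\lambda|>\lambda_r$, then $\|WM^*-\lambda\Pi_c-M^\perp\|_2\to0$ for an operator $M^\perp$ with $\Pi_cM^\perp=M^\perp\Pi_c=0$ and $\|M^\perp\|_{\rm op}\le\lambda_r$.*

The second result allows $\gamma=\infty$, so it covers bounded degree with any diverging window.

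**Theorem 3.** *If $\gamma>r_*$, then there are constants $c,C>0$ such that, w.h.p., $1\le Ws_d\le Ws_1\le C\log^5w$ and*
$$\max_k\big(\|f_k\|_1+\|g_k\|_1\big)\le C\exp\big(-c(\log w)^{1/20}\big).$$

Since $\|f_k\|_2=1$, each coordinate is concentrated on a vanishing fraction of the network. It follows that every nonzero linear function of the embedding is asymptotically uncorrelated, under $\pi$, with every community indicator. This conclusion does not depend on the choice of rank-$d$ factorization of $M^*$.

### 3.2 Guarantees for community detection

**Theorem 4.**

*(a) If $\gamma<r_*$ and $\gamma\notin\{2,\dots,r_*-1\}$, then w.h.p. $k$-means misclassifies $o(n)$ vertices.*

*(b) If $\gamma>r_*$, then w.h.p. one $k$-means cluster contains all but $o(n)$ vertices of $H$.*

The threshold depends on neither $d$ nor $A$. For $\theta<1/\sqrt2$, the excluded set in (a) is empty. For $W\ge n$, the transition occurs at degree $\Delta=(\log n)/r_*$. At constant degree, both behaviors occur in the same model.

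**Corollary 5.** *For every $\delta>0$ there are $\Delta_1$ and $W_1$ with the following property. For each fixed $\Delta\ge\Delta_1$ there is $W_2$ such that, for each fixed $W$ and all large $n$, with probability at least $1-\delta$:*

*(a) if $W_1\le W\le e^\Delta$, then $k$-means misclassifies at most $\delta n$ vertices;*

*(b) if $W\ge W_2$, then one cluster contains all but $\delta n$ vertices of $H$.*

Thus the limits of large degree and large window do not commute. Part (b) holds even when the Kesten–Stigum ratio $\Delta\theta^2$ is arbitrarily large.

## 4 Conclusion and future work

In sparse block models, the DeepWalk loss selects spectral modes subject to a resolution limit set by the window. This gives a mechanism by which it can outperform the Laplacian eigenmap, and it locates the window length at which recovery is lost.

Our results concern global minimizers with $p=q=1$, one negative sample and unigram exponent $1$. The return parameter $p$ changes the time spent in pendant paths, so it would be interesting to find its effect on $r_*$. We have not treated the integer values $2\le\gamma\le r_*$, or degrees below $\Delta_0$. Theorem 3 also does not exclude a nonlinear decoder that reads the very small coordinates of typical vertices.

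## References

Barot, A., Bhamidi, S. and Dhara, S. (2021). Community detection using low-dimensional network embedding algorithms. arXiv:2111.05267.

Benjamini, I., Kozma, G. and Wormald, N. (2014). The mixing time of the giant component of a random graph. *Random Structures & Algorithms* 45.

Chanpuriya, S. and Musco, C. (2020). InfiniteWalk: deep network embeddings as Laplacian embeddings with a nonlinearity. *KDD*.

Chen, Y., Wang, Z. and He, Y. (2026). From link prediction to linear community detection: a finite-sample guarantee for graph pretraining. arXiv:2611.15778.

Davison, A., Morgan, S. C. and Ward, O. G. (2023). Community detection guarantees using embeddings learned by node2vec. arXiv:2310.17712.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Fountoulakis, N. and Reed, B. (2008). The evolution of the mixing rate of a simple random walk on the giant component of a random graph. *Random Structures & Algorithms* 33.

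Friedlander, L. (2005). Extremal properties of eigenvalues for a metric graph. *Ann. Inst. Fourier* 55.

Grover, A. and Leskovec, J. (2016). node2vec: scalable feature learning for networks. *KDD*.

Harker, C. and Bhaskara, A. (2024). Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248.

Hoffman, C., Kahle, M. and Paquette, E. (2021). Spectral gaps of random graphs and applications. *IMRN*.

Karkada, D., Simon, J. B., Bahri, Y. and DeWeese, M. R. (2025). Closed-form training dynamics reveal learned features and linear structure in word2vec-like models. arXiv:2502.09863.

Kojaku, S., Radicchi, F., Ahn, Y.-Y. and Fortunato, S. (2024). Network community detection via neural embeddings. *Nature Communications* 15; arXiv:2306.13400.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms* 51.

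Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

Perozzi, B., Al-Rfou, R. and Skiena, S. (2014). DeepWalk: online learning of social representations. *KDD*.

Qiu, J., Dong, Y., Ma, H., Li, J., Wang, K. and Tang, J. (2018). Network embedding as matrix factorization. *WSDM*.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185.

Zhang, Y. and Rohe, K. (2018). Understanding regularized spectral clustering via graph conductance. *NeurIPS*.

Zhang, Y. and Tang, M. (2024). A theoretical analysis of DeepWalk and node2vec for exact recovery of community structures in stochastic blockmodels. *IEEE TPAMI* 46.

## Appendix A. Additional notation and inputs

Constants $c,C>0$ may depend on the fixed parameters. Statements about the graph hold w.h.p., and statements about $M^*$ hold uniformly over minimizers. Scalar functions, including powers, act on a matrix $M$ entrywise. We write $|\cdot|$ for the Euclidean norm, $f=(f_k)_{k\le d}$ and $g=(g_k)_{k\le d}$.

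For an operator $(Th)(i)=\sum_jT(i,j)h(j)$, let $\langle T,M\rangle=\sum_{i,j}\pi_iT(i,j)M_{ij}$. This is the Hilbert–Schmidt inner product, and $\langle T,h\otimes h'\rangle=\langle h,Th'\rangle$. For $S\subset H$, let $P_S=1_SP1_S$ be the walk killed outside $S$. Put
$$Q=\tfrac12(I+P),\qquad\Gamma=\sum_{t=1}^W(P^t-\Pi),\qquad\text{so that } K=\Pi+\Gamma/W.$$

Let $\chi(x)=2\log\cosh(x/2)$ and $\varphi(x)=\log(2\sigma(x))=(x-\chi(x))/2$. Then $M^*$ maximizes $J=2\log2-\mathcal L$, where
$$J(M)=\frac1W\langle\Gamma,\varphi(M)\rangle-\langle\Pi,\chi(M)\rangle=\frac1{2W}\langle\Gamma,M\rangle-\frac12\langle K+\Pi,\chi(M)\rangle.\tag{1}$$
We have $J(M^*)\ge0$ and $0\le\chi''\le1/2$. On $[-A,A]$ we have $cx^2\le\chi(x)\le x^2/4$.

A *pendant path* $z$ of length $r$ consists of vertices $v_1,\dots,v_r$ whose only incident edges are $v_{k-1}v_k$, $1\le k\le r$, for some further vertex $v_0$. Let $\tau_z\ge0$ be the unit vector supported on $z$ with $\tau_z(v_k)\propto\sin(k\pi/2r)$. Then $P_z\tau_z=\mu_r\tau_z$ and $\tau_z^2\le\operatorname{vol}(H)$.

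The following lemmas are proved in Appendix E.

**Lemma S1 (mixing).** *We have $\operatorname{vol}(H)\asymp n\Delta$, $|H|\ge(1-Ce^{-c\Delta})n$, and $\|Q^t-\Pi\|_{\infty\to2}\le C\exp(-ct^{1/5})$ for all $t$. Moreover $\Gamma=\Gamma_{\rm loc}+\Gamma_{\rm rem}$, with both parts self-adjoint and*
$$\|\Gamma_{\rm loc}\|_{p\to p}\le\ell:=C\log^5w\quad(p=1,2,\infty),\qquad\|\Gamma_{\rm rem}\|_{\infty\to2}\le W^{-30}.$$

**Lemma S2 (pendant paths).** *Let $r=r_n\ge2$ satisfy $r\Delta\le(1-\delta)\log w$ for a fixed $\delta>0$. Then $H$ has $N\ge w^{\delta/2}$ disjoint pendant paths of length $r$, with $\varepsilon:=N/\operatorname{vol}(H)\ge w^{-1+\delta/2}$.*

**Lemma S3 (trees).** *If $S\subsetneq H$ induces a tree on at most $r$ vertices, then $\|P_S\|_{\rm op}\le\mu_r$. The row sums of $\sum_{t\ge1}P_S^t$ are at most $\sqrt2\lambda_r$.*

**Lemma S4 (the bulk).** *Call a vertex low if its degree is at most $\Delta^{0.95}$, and let $V_{\rm lo}$ be the set of low vertices of $H$. If $\Delta\to\infty$, then $\pi(V_{\rm lo})\le e^{-2\Delta/3}$ and $\|P_{H\setminus V_{\rm lo}}-\Pi-\theta\Pi_c\|_{\rm op}\to0$.*

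**Lemma S5 (smooth functions).** *Let $F$ be a fixed smooth function and $M\in\mathcal M$. Then $F(M)=\sum_kc_k\,\alpha_k\otimes\beta_k$, with $\sum_k|c_k|\le C$ and $\|\alpha_k\|_\infty,\|\beta_k\|_\infty\le1$.*

## Appendix B. Proof of Theorem 2

We first split the walk into a community part and a part supported on small trees. We then bound the resulting nonlinear objective and show that the bound is attained. Note that $\gamma<\infty$ forces $\Delta\to\infty$.

### B.1 Splitting the walk

Call the components of the graph induced on $V_{\rm lo}$ *traps*. Fix an integer $R>9\gamma+1$. Let $Z$ consist of the traps with more than $R$ vertices, together with the vertices outside $V_{\rm lo}$ that have more than $R$ low neighbors.

For fixed $k$, given any boundedly many edges, the probability that $k$ specified vertices are all low is at most $e^{-k\Delta+o(\Delta)}$. We sum this over cycles, trees and stars.

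- The expected number of cycles of length at most $R$ on low vertices tends to zero.
- The expected volume of the traps with at least $k$ vertices is at most $ne^{-k\Delta+o(\Delta)}$.
- The same bound holds for the volume of the vertices with at least $k$ low neighbors.

Hence every trap outside $Z$ is a tree. Traps with more than $r$ vertices have volume $o(n/w)$, and $Z$ has volume $o(n/w^9)$. If $W>n$, both sets are therefore empty. In all cases,
$$\pi(\text{traps with more than $r$ vertices})=o(1/W),\qquad\pi(Z)=o(W^{-9}).\tag{2}$$

Let $P'=P_{H\setminus Z}$ and $P_{\rm lo}=P_{V_{\rm lo}\setminus Z}$. The block of $P'$ from non-low to low vertices has $L^\infty$ norm at most $R\Delta^{-0.95}$ and $L^1$ norm at most $1$. Its $L^2$ norm is therefore $o(1)$. Lemma S4 now gives, in operator norm,
$$P'=\Pi+\theta\Pi_c+P_{\rm lo}+o(1).$$
The three terms have asymptotically orthogonal ranges. By Lemma S3, all eigenvalues of $P'$ except the largest lie in $[-1+c,1-c]$.

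Since $\langle1,(I-P')1\rangle\le2\pi(Z)$, the largest eigenvalue is at least $1-2\pi(Z)$. Its eigenprojection is $\Pi+O(\sqrt{\pi(Z)})$. Summing powers and using (2),
$$\sum_{t=1}^W(P')^t=W\Pi+\lambda\Pi_c+\Gamma_{\rm lo}+o(1),\qquad\Gamma_{\rm lo}=\sum_{t\ge1}P_{\rm lo}^t.$$
The stationary walk meets $Z$ within $W$ steps with probability at most $(W+1)\pi(Z)$. Replacing $P$ by $P'$ in $\langle K,\varphi(M)\rangle$ thus changes $J$ by $o(W^{-2})$.

Apply Lemma S5 to $\varphi(x)/x$. Multiplying rows and columns by numbers of modulus at most one does not increase the nuclear norm. Hence $\varphi(M)$ has nuclear norm at most $C\|M\|_2$. By (1), $J(M)\le C\|M\|_2/W-c\|M\|_2^2+o(W^{-2})$, so $\|M^*\|_2\le C/W$.

For $M\in\mathcal M$ with $\|M\|_2\le C/W$, we make three further replacements, each costing $o(W^{-2})$.

- The kernel of $\Pi_c$ is bounded, so $\langle\Pi_c,\varphi(M)\rangle=\frac12\langle\Pi_c,M\rangle+O(W^{-2})$.
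- We replace $\Pi_c$ by $\Pi_c'=\sum_{k<\kappa}e_k\otimes e_k=\Pi_c+o(1)$. Here the $e_k$ are orthonormal, uniformly bounded, and zero on $V_{\rm lo}$.
- By (2), we replace $\Gamma_{\rm lo}$ by its restriction $\Gamma_0$ to the union $V_0$ of traps with at most $r$ vertices.

The result is
$$W^2J(M)=\frac{\lambda W}2\langle\Pi_c',M\rangle+W\langle\Gamma_0,\varphi(M)\rangle-W^2\langle\Pi,\chi(M)\rangle+o(1).\tag{3}$$

### B.2 A sharp bound for the nonlinear objective

Entries of $M$ on traps need not be small, and $\chi$ grows only linearly. We therefore cannot simply expand (3) to second order. Define
$$\tilde\chi(x)=2\big(\sqrt{1+x^2/4}-1\big),\qquad\tilde\varphi(x)=1-(1-x/4)_+^2\quad(x\ge0).$$
The inequality $\tanh y\ge y/\sqrt{1+y^2}$ for $y\ge0$ gives $\chi\ge\tilde\chi$. Comparing Taylor series gives $\chi(x)-\tilde\chi(x)\ge cx^4$ on $[-A,A]$.

Since $\tilde\chi(x)\ge x^2/8$ on $[0,4]$ and $\varphi\le\log2$, we have $\varphi(x)\le\tilde\varphi(|x|)$. Also, for $x\ge0$ and $y>0$,
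$$x\tilde\varphi'(x)\le\frac12,\qquad\tilde\varphi(x)\le\frac{x^2}{4y}+\frac y{4+y}.\tag{4}$$
The second inequality is Cauchy–Schwarz applied to $1\le(1-x/4)_++x/4$.

**Proposition S6.** *Uniformly over all $M$ of rank at most $d$,*
$$\frac{\lambda W}2\langle\Pi_c',M\rangle+W\langle\Gamma_0,\varphi(M)\rangle-W^2\langle\Pi,\tilde\chi(M)\rangle\le\frac14\sum_kt_k^2+o(1).$$

*Proof.* Put $\nu=W\pi$, $T=\sqrt2\lambda_r$ and $B=\sqrt{2T}$. If $r=1$, then $\Gamma_0=0$ and we take $B=1$ instead. Define
$$\omega(a)=\frac{4\tilde\chi(Ba)}{(Ba)^2}=\frac2{1+\sqrt{1+B^2a^2/4}}\ge\frac1{1+B^2a^2/16}.$$

*Choice of factorization.* Let $d'=\operatorname{rank}M$, which we may assume positive. We can write $M_{ij}=\langle x_i,y_j\rangle$ in $\mathbb R^{d'}$ with
$$\sum_i\nu_i\,\omega(|x_i|)\,x_ix_i^\top=I.\tag{5}$$
To see this, start from any factorization in $\mathbb R^{d'}$. Over invertible $S$, minimize $\sum_i\nu_i\int_0^{|Sx_i|}a\,\omega(a)\,da-\log|\det S|$. The first term grows linearly in $\|S\|$, so the minimum is attained. The first-order condition is (5) for the vectors $Sx_i$.

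Because $\tilde\chi(x)/x^2$ decreases in $|x|$, equation (5) gives
$$\sum_i\nu_i\tilde\chi(\langle x_i,y\rangle)\ge\tfrac14|y|\min\{|y|,B\}\tag{6}$$
for $|y|\le B$. Convexity extends this to all $y$.

Let $m=\sum_{i\notin V_0}\nu_i\omega(|x_i|)|x_i|^2$. We bound the objective column by column.

*Columns outside $V_0$.* The functions $\tilde e_k=e_k/\sqrt W$ are orthonormal in $L^2(\nu)$. Put
$$b_k=\sum_i\nu_i\tilde e_k(i)x_i,\qquad b_k'=\sum_i\nu_i\tilde e_k(i)\sqrt{\omega(|x_i|)}\,x_i.$$
By (5) and Bessel's inequality, $|b_k'|\le1$ and $\sum_k|b_k'|^2\le m$. Since $(1-\sqrt{\omega(a)})a\le C\omega(a)a^2$, we have $|b_k-b_k'|\le CW^{-1/2}$.

Let $b(j)=\sum_k\tilde e_k(j)b_k$, which is $O(W^{-1/2})$. By (6), column $j$ contributes at most
$$\nu_j\Big(\frac\lambda2\langle b(j),y_j\rangle-\frac14|y_j|\min\{|y_j|,B\}\Big)\le\nu_j\frac{\lambda^2}4|b(j)|^2.$$
These columns therefore contribute at most $\frac14\lambda^2\min\{m,\kappa-1\}+o(1)$ in total.

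*Columns in $V_0$.* For $r=1$ their contribution is nonpositive, so let $r\ge2$. Write $a_i=|x_i|$. By reversibility and (6), column $j$ contributes at most $\nu_j$ times
$$\sum_i\Gamma_0(j,i)\,\tilde\varphi(a_ih)-\tfrac14h\min\{h,B\},\qquad h=|y_j|.$$
By Lemma S3 and (4), the derivative in $h$ is at most $T/(2h)-B/4$ for $h>B$, and this is negative. We may thus replace $h$ by $h_j=\min\{|y_j|,B\}$.

Lemma S3 and the Perron–Frobenius theorem give $\psi>0$ on $V_0$ with $\Gamma_0\psi\le\lambda_r\psi$. For $a_i>0$, apply (4) with $y_{ij}=\lambda_ra_i^2\psi_j/\psi_i$ to get
$$\tilde\varphi(a_ih_j)\le\frac{h_j^2\psi_i}{4\lambda_r\psi_j}+\frac{y_{ij}}{4+y_{ij}}.$$
This also holds when $a_i=0$. Summed against $\nu_j\Gamma_0(j,i)$, the first terms are cancelled by $\sum_j\nu_jh_j^2/4$.

For the second terms, we have $\sum_j\Gamma_0(i,j)\le T$ and $\sum_j\Gamma_0(i,j)y_{ij}\le\lambda_r^2a_i^2$. Reversibility and Jensen's inequality bound their sum by
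$$\frac{\lambda_r^2}4\sum_{i\in V_0}\frac{\nu_ia_i^2}{1+\lambda_r^2a_i^2/(4T)}\le\frac{\lambda_r^2}4\sum_{i\in V_0}\nu_i\omega(a_i)a_i^2\le\frac{\lambda_r^2}4(d-m).$$
Here we used $\lambda_r^2/(4T)=B^2/16$ and the trace of (5).

Finally, $\lambda^2\min\{m,\kappa-1\}+\lambda_r^2(d-m)\le\sum_kt_k^2$ for $0\le m\le d$. ∎

### B.3 Attaining the bound

Suppose $r\ge2$. Then $r<\gamma$, so Lemma S2 applies. By (2), all but a vanishing fraction of its paths are whole traps. Split those paths into $d$ nearly equal groups, and let $\tau_k$ be the normalized sum of the $\tau_z$ in group $k$. The $\tau_k$ are orthonormal and nonnegative, with $\Gamma_0\tau_k=\lambda_r\tau_k$ and $\|\tau_k\|_\infty^2=o(W)$.

Take
$$WM=\lambda\Pi_c'+\lambda_r\sum_{k\le d-\kappa+1}\tau_k\otimes\tau_k\quad\text{if }|\lambda|>\lambda_r,\qquad WM=\lambda_r\sum_{k\le d}\tau_k\otimes\tau_k\quad\text{otherwise}.$$
For $r=1$, omit the terms in $\tau_k$. The entries of $M$ are $o(1)$, so $M\in\mathcal M$. Equation (3) gives $W^2J(M)\ge\frac14\sum_kt_k^2-o(1)$.

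Together with Proposition S6, this proves the limit of the optimal value. It also shows that $W^2\langle\Pi,(\chi-\tilde\chi)(M^*)\rangle\to0$, and hence $W^2\langle\Pi,(M^*)^4\rangle\to0$. We may therefore replace $\chi(x)$ by $x^2/4$ in (3) at $M^*$.

Write $X=WM^*$ and $Y=\lambda\Pi_c'+\Gamma_0$. Since $\varphi(x)\le x/2$ and $\Gamma_0$ has nonnegative entries,
$$2\langle Y,X\rangle-\|X\|_2^2\ge\sum_kt_k^2-o(1).\tag{7}$$
The $k$th singular value of $Y$ is at most $t_k$. By von Neumann's trace inequality, the left side of (7) is at most $\sum_kt_k^2-\sum_k(t_k-Ws_k)^2$. Thus $Ws_k\to t_k$.

Now let $|\lambda|>\lambda_r$, and let $\Theta$ project onto the range of $X$. The left side of (7) equals $\|\Theta Y\|_2^2-\|X-\Theta Y\|_2^2$, and
$$\|\Theta Y\|_2^2\le d\lambda_r^2+(\lambda^2-\lambda_r^2)\operatorname{tr}(\Theta\Pi_c').$$
Hence $\operatorname{tr}(\Theta\Pi_c')\to\kappa-1$ and $X=\Theta Y+o(1)$. It follows that $\Theta\Pi_c'=\Pi_c+o(1)$. The last claim of the theorem then holds with $M^\perp=(I-\Pi_c)\Theta\Gamma_0(I-\Pi_c)$. ∎

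## Appendix C. Proof of Theorem 3

We show that the pendant paths force every singular value to be large. We then show that only localized vectors can support such singular values.

Write $M=M^*$. By passing to subsequences, it suffices to treat two cases.

- **Case I:** $\Delta\le\sqrt{\log w}$. Take $r=\lceil(\log w)^{1/4}\rceil$.
- **Case II:** $\Delta>\sqrt{\log w}$. Take $r=r_*$.

Lemma S2 applies in both cases. Thus $N$ and $\varepsilon W$ are at least $w^c$, while $\ell$ and $r$ are at most powers of $\log w$.

### C.1 Bounds on rows and columns

From $J(M)\ge0$, equation (1), and Lemmas S1 and S5,
$$c\|M\|_2^2\le W^{-1}\langle\Gamma,M\rangle\le W^{-1}\big(\ell\sqrt d\,\|M\|_2+CW^{-30}\big).$$
Therefore $s_1\le C\ell/W$.

Shrinking one row keeps $M$ in $\mathcal M$, so it cannot increase $J$. With $\zeta(x)=x\tanh(x/2)$, this gives for every $i$
$$\sum_j(K+\Pi)(i,j)\,\zeta(M_{ij})\le\frac1W\sum_j\Gamma(i,j)M_{ij}.\tag{8}$$
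Equivalently, $2\sum_j\pi_j\zeta(M_{ij})\le W^{-1}\sum_j\Gamma(i,j)(M_{ij}-\zeta(M_{ij}))$. In the last sum, $\Gamma_{\rm loc}$ contributes at most $C\ell$. By Lemma S5, the contribution of $\Gamma_{\rm rem}$ has $L^2$ norm at most $CW^{-30}$ as a function of $i$.

The same argument applies to columns. Since $\zeta(x)\ge cx^2$ on $[-A,A]$, there is a set $E$ with $\pi(E)\le CW^{-60}$ outside which all rows and columns have $L^2$ norm at most $C\sqrt{\ell/W}$. Cauchy–Schwarz in the singular value decomposition gives
$$|M_{ij}|\le C|f(i)|\sqrt{\ell/W}\quad(j\notin E),\qquad|M_{ij}|\le C|g(j)|\sqrt{\ell/W}\quad(i\notin E).\tag{9}$$

### C.2 Every singular value is large

**Proposition S7.** $Ws_d\ge(1-o(1))\lambda_r$.

*Proof.* Let $F=\sqrt{s_d}f_d$ and $G=\sqrt{s_d}g_d$. Enlarge $E$ to $E'$ by adding the vertices where $|F|$ or $|G|$ exceeds $W^3$. Since $s_d|f_d|,s_d|g_d|\le A$, such vertices exist only if $s_d<A^2W^{-6}$. Their measure is at most $2s_dW^{-6}$, so $\pi(E')\le CW^{-12}$.

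Set $F$ and $G$ to zero on $E'$. Let $M'$ be $M$ with its rows and columns in $E'$ set to zero. Then $J(M')\ge J(M)-CW^{-12}$.

*The perturbation.* The vertices with $|f|^2+|g|^2>8d/\varepsilon$ have measure at most $\varepsilon/4$. Hence $N'\ge N/2$ of the pendant paths avoid both these vertices and $E'$. Sum over those paths with independent uniform signs:
$$\tau=(N')^{-1/2}\sum_z\pm\tau_z,\qquad\|\tau\|_2=1,\qquad\|\tau\|_\infty^2\le2/\varepsilon\le W.$$
With $h=W^{-4}$, let
$$D=h(\tau\otimes G+F\otimes\tau)+h^2\,\tau\otimes\tau.$$
Adding $D$ to $M'$ replaces $F\otimes G$ by $(F+h\tau)\otimes(G+h\tau)$, so the rank stays at most $d$. Only rows and columns on the chosen paths change. There, $M'=o(1)$ by (9), and $D=o(1)$. Thus $M'+D\in\mathcal M$. Since $\chi''\le1/2$,
$$CW^{-12}\ge J(M'+D)-J(M')\ge\frac{\langle\Gamma,D\rangle}{2W}-\frac12\langle K+\Pi,\chi'(M')D\rangle-\frac18\langle K+\Pi,D^2\rangle.\tag{10}$$
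We average over the signs, using $\mathbb ED=(h^2/N')\sum_z\tau_z\otimes\tau_z$.

*First term.* Choose an odd integer $t_0\asymp\log w$. For $x\in[-1,1]$ we have $\sum_{t=t_0+1}^Wx^t\ge0$. Also $P\tau_z\ge\mu_r\tau_z$ pointwise. Therefore
$$\langle\tau_z,\Gamma\tau_z\rangle\ge\sum_{t=1}^{t_0}\big(\mu_r^t-\pi(z)\big)=(1-o(1))\lambda_r,$$
because $t_0\gg r^2$. The first term of (10) has mean at least $(1-o(1))h^2\lambda_r/(2W)$.

*Second term.* On $z\times z$ we have $|\chi'(M'_{ij})|\le s_1|f(i)||g(j)|\le C\ell/(\varepsilon W)$. Moreover $\langle\tau_z,\Pi\tau_z\rangle\le\pi(z)\le2r\varepsilon/N$, and $\langle\tau,\Gamma\tau\rangle\le2\ell$. The mean of the second term is therefore at most
$$h^2\,\frac{C\ell}{\varepsilon W}\Big(\frac{r\varepsilon}N+\frac\ell W\Big)=o(h^2/W)$$
in absolute value.

*Third term.* Odd powers of $\tau$ have mean zero, and the quartic part contributes $O(h^4W^2)$. What remains of $D^2$ is $h^2$ times
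$$\tau^2\otimes G^2+F^2\otimes\tau^2+2(\tau F)\otimes(\tau G).$$
Pair this with $K+\Pi=2\Pi+\Gamma/W$.

- The part $2\Pi$ has mean at most $4s_d(1+1/N')$, by Bessel's inequality for the $\tau_z$.
- The part $\Gamma_{\rm loc}/W$ is at most $4\ell\|\tau\|_\infty^2s_d/W=o(1)s_d$.
- The part $\Gamma_{\rm rem}/W$ is $O(W^{-20})$.

Dividing the averaged inequality (10) by $h^2=W^{-8}$ now gives
$$CW^{-4}\ge(1-o(1))\frac{\lambda_r}{2W}-(1+o(1))\frac{s_d}2.\qquad∎$$

Since $\lambda_r\ge\lambda_2>2$, we obtain $s_d\ge1/W$. In particular $|f|,|g|\le CW$.

### C.3 A pointwise inequality

Let $h_{kl}=g_kg_l1_{E^c}$. Then $\|h_{kl}\|_1\le1$ and $\Pi h_{kl}=\delta_{kl}+o(1)$. Lemma S1 gives $\|(K-\Pi)h_{kl}\|_1\le2\ell/W$. So for all $i$ outside a set of measure $W^{-1/3}$,
$$(Kh_{kl})(i)=\delta_{kl}+o(1)\ \text{ for all }k,l,\qquad|f(i)|\le W^{1/4}.$$
For such $i$, (9) shows that $M_{ij}=o(1)$ uniformly in $j\notin E$.

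Put $m_i^2=\sum_ks_k^2f_k(i)^2$. The left side of (8) is then at least $(1-o(1))m_i^2$, and the right side is at most $m_i|\Gamma g(i)|/W$. Since $m_i\ge s_d|f(i)|$, Proposition S7 gives
$$|f(i)|\le(1+o(1))\,\lambda_r^{-1}|\Gamma g(i)|\tag{11}$$
outside a set of measure $W^{-1/3}$. The same holds with $f$ and $g$ exchanged.

### C.4 Localization

Let $\mu=1-4/\lambda_r$ in Case I. In Case II, fix $\mu$ strictly between $\max\{\theta,1/2\}$ and $\mu_r$. Let $\Theta$ be the spectral projection of $P$ onto $(\mu,1)$. We claim that
$$\|\Theta\|_{\infty\to2}\le C\exp\big(-c(\log w)^{1/10}\big).\tag{12}$$
For every $t$, we have $\|\Theta h\|_2\le(\frac{1+\mu}2)^{-t}\|(Q^t-\Pi)h\|_2$. In Case I, take $t=\lceil\lambda_r\rceil\asymp\sqrt{\log w}$ and apply Lemma S1.

In Case II, let $Q'=\frac12(I+P_{H\setminus V_{\rm lo}})$. Telescoping gives $\|Q^t-(Q')^t\|_{\infty\to2}\le t\sqrt{\pi(V_{\rm lo})}$. By Lemma S4, all eigenvalues of $Q'$ except the largest lie in $[0,b]$, for a constant $b<(1+\mu)/2$. As in Section B.1, its top eigenprojection is $\Pi+O(\sqrt{\pi(V_{\rm lo})})$. For mean-zero $h$ we get
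$$\|Q^th\|_2\le\big(Cte^{-\Delta/3}+b^t\big)\|h\|_\infty.$$
Taking $t=\lfloor\Delta/10\rfloor$ gives $\|\Theta\|_{\infty\to2}\le Ce^{-c\Delta}$, which proves (12).

Split $\Gamma=\Gamma_1+\Gamma_2$ with $\Gamma_2=\Theta\Gamma$. For $-1\le x\le\mu$ we have $|\sum_{t=1}^Wx^t|\le\mu/(1-\mu)$. Hence there is a constant $\beta<1$ with $(1+o(1))\|\Gamma_1\|_{\rm op}/\lambda_r\le\beta$. By duality and Lemma S1,
$$\|\Gamma_2\|_{2\to1}=\|\Gamma_2\|_{\infty\to2}\le\ell\|\Theta\|_{\infty\to2}+W^{-30}.$$

We now construct, for each $k$, decompositions $f=f'+f''$ and $g=g'+g''$ with
$$\|f'\|_2,\|g'\|_2\le\sqrt d\,\beta^k,\qquad\|f''\|_1,\|g''\|_1\le y_k.$$
Each part will be pointwise no longer than the whole. For $k=0$, take $f'=f$, $g'=g$ and $y_0=0$.

Given stage $k$, define the new $f'(i)$ by shortening $f(i)$ to length at most $(1+o(1))|\Gamma_1g'(i)|/\lambda_r$, with the factor from (11). This has the required $L^2$ norm. Where (11) holds, the remainder satisfies $|f''|\le|\Gamma_2g'|+|\Gamma g''|$. On the exceptional set, its $L^1$ norm is at most $CW^{-1/6}$. Treat $g$ symmetrically. By Lemma S1 and (12), we may take
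$$y_{k+1}=\ell y_k+C\exp\big(-c(\log w)^{1/10}\big).$$
At $k=\lceil(\log w)^{1/20}\rceil$, both $\beta^k$ and $y_k$ are at most $C\exp(-c(\log w)^{1/20})$. This proves Theorem 3. ∎

## Appendix D. Proof of Theorem 4 and Corollary 5

A set of measure $o(1)$ has $o(n)$ vertices. For bounded $\Delta$, this holds because every vertex of $H$ has positive degree. For $\Delta\to\infty$, it holds because all but $o(n)$ degrees exceed $\Delta/2$.

**Proof of Theorem 4(a).** Here $r=\max\{1,\lfloor\gamma\rfloor\}<r_*$, so $|\lambda|>\lambda_r$. Let $S=W\sum_ks_kf_k\otimes f_k$ be the rescaled Gram operator of the $u_i$. By Theorem 2 and continuity of the operator square root,
$$S=|\lambda|\Pi_c+S'+o(1),\qquad0\preceq S'\preceq\lambda_r(I-\Pi_c).$$
For a partition, let $\hat\Pi$ project onto the mean-zero functions constant on its clusters. Its rank is at most $\kappa-1$, and $k$-means maximizes $\operatorname{tr}(\hat\Pi S)$. Comparing with the true partition, and writing $x=\operatorname{tr}(\hat\Pi\Pi_c)$,
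$$(\kappa-1)|\lambda|-o(1)\le|\lambda|x+\lambda_r(\kappa-1-x).$$
Thus $x\to\kappa-1$. Each community indicator is then within $o(1)$ in $L^2$ of a function constant on clusters. So all but $o(1)$ of the mass belongs to the majority community of its cluster. Every community has mass tending to $1/\kappa$, so the majority labels define a bijection. ∎

**Proof of Theorem 4(b).** Suppose two clusters each have mass at least $1/\log w$. Replace both of their centers by $0$. This raises the objective by at most $2\|u\|_1^2\log w$, which is $o(s_d/\log w)$ by Theorem 3.

At most $\kappa-2<d$ nonzero centers remain, so some unit vector $x$ is orthogonal to all of them. Put $h(i)=\langle u_i,x\rangle$. Then $\|h\|_2^2\ge s_d$. Since $|f|\le C\min\{W,\sqrt{\operatorname{vol}(H)}\}$, we also have $|h|\le Cw^2\sqrt{s_d}$.

The identity $\|h\|_2^2=\int_0^\infty2a\,\pi(|h|>a)\,da$ now gives a level $a>0$ with $a^2\pi(|h|>a)\ge cs_d/\log w$. Changing the sign of $x$ if necessary, one cluster contains a part of $\{h>a\}$ with at least a $1/(2\kappa)$ share of this mass. If $z$ is its center, assign that part to the new center $z+ax$. The squared distance of each reassigned point falls by $2ah(i)-a^2\ge a^2$.

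The total gain is at least $cs_d/\log w$, and at most $\kappa$ centers are in use. This contradicts optimality. Hence one cluster has mass at least $1-\kappa/\log w$. ∎

**Proof of Corollary 5.** If (a) failed, there would be counterexamples with $\Delta,W\to\infty$, $W\le e^\Delta$, and $n$ as large as we like. Along a subsequence $\gamma\in[0,1]$, contradicting Theorem 4(a). If (b) failed for a fixed $\Delta\ge\Delta_0$, there would be counterexamples with $W,n\to\infty$. Then $\gamma=\infty$, contradicting Theorem 4(b). ∎

## Appendix E. Intermediate results

Fix constants $c_1,c_2>0$ such that all edge probabilities lie in $[c_1\Delta/n,c_2\Delta/n]$.

### E.1 Proof of Lemma S1

Let $S$ be a set of $s\le n/2$ vertices, and let $\partial S$ be the number of edges leaving it. Chernoff's inequality and a union bound give, simultaneously for all $S$,
$$\operatorname{vol}(S)\le Cs\big(\Delta+\log(en/s)\big).\tag{13}$$
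Also $\mathbb P(\partial S\le c_1\Delta s/4)\le e^{-c_1\Delta s/16}$.

Put $x=e^{1-c_1\Delta/32}$, which is at most $1/10$ when $\Delta_0$ is large. A union bound gives $\partial S>c_1\Delta s/4$ whenever $xn\le s\le n/2$. No union of components can have such a size. Hence $|H|\ge(1-x)n$ and $\operatorname{vol}(H)\asymp n\Delta$.

Now let $S\subset H$ have $s<xn$, and suppose $\partial S\le s/\log(n/s)$. Since $H$ is connected, $S$ has a rooted spanning forest with $j$ components, where $1\le j\le\partial S$. Sum over the set, the roots, and the parents of the other vertices. The expected number of such sets is at most
$$\max_j\Big(\frac{en}s\Big)^s2^s\Big(\frac{c_2\Delta s}n\Big)^{s-j}e^{-c_1\Delta s/16}\le\big(2e^2c_2\Delta e^{-c_1\Delta/16}\big)^s\le2^{-s}.$$
Here we used $(n/s)^j\le e^s$, and the independence of edges inside $S$ from edges leaving it. Since $j\ge1$ forces $s\ge\log(n/s)$, the sum over $s$ tends to zero.

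Combining both ranges with (13) gives $\partial S\ge c\operatorname{vol}(S)/\log^2(en/s)$. Inequality (13) also gives $\pi(S)\le C\sqrt{s/n}$. Therefore
$$\partial S\ge c\operatorname{vol}(S)/\log^2(e/\pi(S))\qquad\text{whenever }\pi(S)\le1/2.\tag{14}$$
For a set with more than $n/2$ vertices, apply the preceding bound to its complement in $H$.

Let $\mathcal E(h)=\langle h,(I-P)h\rangle$ and $0<a<1$. Let $h_\pm$ be the positive and negative parts of $h$ minus a median. Apply (14) to the level sets of $h_\pm^2$ of measure at least $a$. The coarea formula and Cauchy–Schwarz give
$$\frac c{\log^2(e/a)}\big(\|h_\pm\|_2^2-a\|h_\pm\|_\infty^2\big)\le C\sqrt{\mathcal E(h_\pm)}\,\|h_\pm\|_2.$$
Consequently $\operatorname{Var}h\le C\log^4(e/a)\,\mathcal E(h)+Ca\|h\|_\infty^2$.

We also have $\operatorname{Var}(Qh)\le\operatorname{Var}h-\mathcal E(h)/2$, and $Q$ contracts $L^\infty$. Iterating,
$$\operatorname{Var}(Q^th)\le\big(e^{-ct/\log^4(e/a)}+Ca\big)\|h\|_\infty^2.$$
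The choice $a=\exp(-t^{1/5})$ proves the mixing bound.

Finally, choose $t\le C\log^5w$ with $\|Q^t-\Pi\|_{\infty\to2}\le w^{-31}$. Set
$$\Gamma_{\rm loc}=\Gamma(I-Q^t)=\tfrac12(P-P^{W+1})\sum_{k<t}Q^k,\qquad\Gamma_{\rm rem}=\Gamma(Q^t-\Pi).$$
The first operator has norm at most $t$ on every $L^p$. If $W\le n$, the bound on the second follows from $\|\Gamma\|_{\rm op}\le W$.

If $W>n$, use $\|h\|_\infty\le n\|h\|_2$. The mixing bound then gives a spectral gap of at least $c/t$, so $\|\Gamma\|_{\rm op}\le Ct$. Thus $\Gamma_{\rm rem}$ has norm at most $1$ on every $L^p$, and we absorb it into $\Gamma_{\rm loc}$. ∎

### E.2 Proof of Lemma S2

Reserve $\lceil n/100\rceil$ vertices. By the argument above, the remaining graph has a component $H_0$ with at least $0.8n$ vertices. Necessarily $H_0\subset H$.

Condition on the remaining graph, and count pendant paths of length $r$ in the reserve that are attached to $H_0$. For $\Delta_0$ large, their expected number is at least
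$$(n/101)^r(c_1\Delta/n)^{r-1}(0.8c_1\Delta)\,e^{-(1+o(1))r\Delta}\ge n\,w^{-1+\delta-o(1)}.$$
Two distinct such paths are disjoint. For disjoint tuples, the two events share only the required non-edges between the tuples. Their joint probability thus exceeds the product by a factor of at most $(1-c_2\Delta/n)^{-r^2}=1+o(1)$.

By Chebyshev's inequality, the count is w.h.p. at least half its mean. The claims follow because $\operatorname{vol}(H)\le Cn\Delta$ and $\Delta\le\log w$. ∎

### E.3 Proof of Lemma S3

This is a discrete form of a known extremal property of intervals among metric graphs (see Friedlander, 2005). We may assume $|S|=r\ge2$. Deleting all but one of the edges leaving $S$ increases $P_S$ entrywise, so assume there is just one. Root the tree at the outer endpoint of that edge.

Let $\psi>0$ be the Perron function, with eigenvalue $\mu<1$, and put $\psi=0$ at the root. Summing the eigenvalue equation over a vertex and its descendants shows that $\psi$ strictly increases away from the root. Order its values as $0=\psi_0\le\psi_1\le\dots\le\psi_r$.

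Each consecutive gap is crossed by an edge. The $m$ vertices with the largest values form a set closed under descendants, so their degrees sum to at most $2m-1$. Hence
$$1-\mu=\frac{\sum_{\{x,y\}\text{ edge}}(\psi(x)-\psi(y))^2}{\sum_x\deg(x)\psi(x)^2}\ge\frac{\sum_k(\psi_k-\psi_{k-1})^2}{2\sum_{k<r}\psi_k^2+\psi_r^2}\ge1-\mu_r.$$
The last quotient is the Rayleigh quotient of the pendant path.

The expected time to step from a vertex with $k$ proper descendants to its parent is $2k+1$. The expected exit time is therefore at most $\sum_{k<r}(2k+1)=r^2$, and the row sums are at most $r^2-1$. Since $\lambda_r\ge8r^2/\pi^2-1$, we have $r^2-1\le\sqrt2\lambda_r$ for $r\ge2$. ∎

### E.4 Proof of Lemma S4

A vertex is low with probability at most $e^{-\Delta+o(\Delta)}$. The first claim follows from Markov's inequality.

For the second, we use the following theorem of Le, Levina and Vershynin (2017). Let $\mathsf A$ be the adjacency matrix of a graph with independent edges of probability at most $D/n$. For $\tau>0$, put $\mathsf A_\tau=\mathsf A+(\tau/n)\mathbf 1\mathbf 1^\top$. For every $b\ge1$, with probability at least $1-e^{-b}$, the normalized Laplacians of $\mathsf A_\tau$ and $\mathbb E\mathsf A_\tau$ differ in operator norm by at most
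$$Cb^2\tau^{-1/2}(1+D/\tau)^{5/2}.$$

Take $\tau=\Delta^{0.9}$ and $b=\Delta^{0.05}$, so the bound is $O(\Delta^{-0.1})$. After normalization, the added rank-one matrix has norm $n^{-1}\sum_i\tau/(\deg(i)+\tau)=o(1)$. On non-low vertices, $\deg(i)+\tau=(1+o(1))\deg(i)$ uniformly. So on $H\setminus V_{\rm lo}$, the normalized adjacency matrix is within $o(1)$ of $\mathbb E\mathsf A/\Delta$.

Up to its negligible diagonal, the matrix $\mathbb E\mathsf A/\Delta$ has eigenvalue $1$ on constants, $\theta$ on community contrasts, and $0$ elsewhere. Finally, $|H\setminus V_{\rm lo}|=(1-o(1))n$ and $n^{-1}\sum_i(\sqrt{\deg(i)/\Delta}-1)^2\to0$. Passing to $L^2(\pi)$ therefore turns these two eigenprojections into $\Pi$ and $\Pi_c$, up to $o(1)$.The same degree estimate shows that each community has mass tending to $1/\kappa$. In particular, the kernel of $\Pi_c$ is bounded. ∎

### E.5 Proof of Lemma S5

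Choose a basis of maximal volume among the rows of $M$. By Cramer's rule, $M_{ij}=\langle x_i,y_j\rangle$ with $x_i\in[-1,1]^d$ and $y_j\in[-A,A]^d$. The function $F(\langle x,y\rangle)$ on this box extends to a smooth periodic function on $\mathbb R^{2d}$. Its Fourier series converges absolutely, with a bound depending only on $F$, $A$ and $d$. Expanding each term into products of sines and cosines of $x$ and of $y$ gives the representation. ∎
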